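\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{proposition}{\sc Proposition}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\ve}{\varepsilon}
\newcommand{\Rk}{\mathcal R}
\newcommand{\Hs}{\mathbb H}

\title{Variable selection with replicates\\ and unknown monotone likelihood ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $s$ relevant variables are to be found among $d$ and the likelihood ratio is monotone, keeping the $s$ largest observations is nearly minimax whatever the two distributions are. We ask what remains of this property when each variable is observed $k$ times. No single selector is then within a constant factor of the minimax risk. Nevertheless, in the sparse regime, a rank selector achieves exact recovery with essentially the same number of replicates as the selector that knows both distributions, uniformly over all monotone likelihood ratio models, if and only if $\log k=o(s\log d)$. More precisely, the relative number of extra replicates that is necessary and sufficient is of order $\min(\kappa^{2/3},\kappa^{1/2})$, where $\kappa=\log k/(s\log d)$.
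\end{abstract}

\section{Introduction}

Consider an array of independent real random variables $X_{ij}$, $i=1,\dots,k$, $j=1,\dots,d$, whose $j$th column is a sample from the distribution $P_{\eta_j}$. The vector $\eta\in\{0,1\}^d$ is unknown and belongs to the set $\Theta_d(s)$ of vectors with exactly $s$ ones. We call the columns in $S=\{j:\eta_j=1\}$ relevant, the other columns null, and the rows replicates. A selector is a possibly randomized estimator $\widehat\eta$ with values in $\{0,1\}^d$, and its loss is the Hamming distance $|\widehat\eta-\eta|$. It achieves \emph{exact recovery} if $\sup_{\eta\in\Theta_d(s)}\E_\eta|\widehat\eta-\eta|\to0$ as $d\to\infty$. Our benchmark is the minimax risk
\[
\Rk_k(P_0,P_1)=\inf_{\tilde\eta}\sup_{\eta\in\Theta_d(s)}\E_\eta|\tilde\eta-\eta|,
\]
where $\tilde\eta$ may depend on $P_0$ and $P_1$. We work under the following monotone likelihood ratio (MLR) condition.

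\smallskip
\noindent\textbf{MLR property.} {\it The c.d.f.\ $F_0$ of $P_0$ is continuous, and $P_1$ has a positive non-decreasing density with respect to $P_0$.}
\smallskip

For $k=1$ this is the pivotal selection problem of \cite{BNST,BMNT}. Butucea, Mammen, Ndaoud and Tsybakov \cite{BMNT} showed that the scan selector, which keeps the $s$ largest likelihood ratios, has at most twice the minimax risk. Under the MLR property it keeps the $s$ largest observations, so one rank procedure serves all MLR models.

With replicates, the scan selector orders the columns by $\sum_i\log\frac{dP_1}{dP_0}(X_{ij})$, and monotonicity no longer determines this order. \emph{Is there still one selector that is optimal for all MLR models?} We answer this question by comparing numbers of replicates. Put
\begin{equation}\label{eq:kappa}
\kappa=\frac{\log k}{s\log d},\qquad \psi(\kappa)=\min(\kappa^{2/3},\kappa^{1/2}).
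\end{equation}
Suppose that $n$ replicates suffice for exact recovery when $(P_0,P_1)$ is known. We show that $k\ge(1+\ve+C_0\psi(\kappa))n$ replicates suffice for a rank selector, where $\ve>0$ is arbitrary. If $\kappa$ stays away from zero and $k\le(1+c_0\psi(\kappa))n$, then every selector fails for some such pair. Here $c_0,C_0$ are positive absolute constants. The pair may vary with $d$ in any way, and no smoothness, tail or moment condition is imposed.

Identifying a few atypical samples among many is known in information theory as universal outlier hypothesis testing. For a fixed pair on a finite alphabet, Li, Nitinawarat and Veeravalli \cite{LNV} showed, in the spirit of Hoeffding \cite{Hoe}, that the optimal error exponent can be attained without knowing the pair, in the limit $k\to\infty$ followed by $d\to\infty$. See also \cite{GKMT} for mean- and median-based tests, and \cite{ZLPS} for consistent kernel procedures. For the related detection problems, procedures based on sums of ranks were analyzed in \cite{ACTW,SCA}. They incur a loss of efficiency that depends on the model. Estimating the score function goes back to H\'ajek \cite{Haj}, and asymptotically log-optimal scores for $p$-values with an unknown monotone density were recently constructed in \cite{HWR}. To our knowledge, no earlier result compares a selector with $\Rk_n$ uniformly over the MLR class.

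The closest precedent for the exponent $1/2$ in \eqref{eq:kappa} is due to Wei, Wainwright and Guntuboyina \cite{WWG}. At a fixed error probability, they found that the squared testing radius for a monotone Gaussian mean is of the order of the square root of the logarithm of the dimension. The exponent $2/3$ comes from the cube-root rate of monotone density estimation, cf.\ \cite{Bir}. Sources of the individual techniques are indicated where they are used.

Section~\ref{sec:known} shows that the factor 2 of \cite{BMNT} has no analog for $k\ge2$, and characterizes the number of replicates needed when the distributions are known. Section~\ref{sec:unknown} contains the lower bound, the rank selector and the matching upper bound. The longer proofs are in the Appendix.

\section{The benchmark of known distributions}\label{sec:known}

\subsection{Comparison of risks}

The following proposition explains why we compare numbers of replicates rather than risks.

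\begin{proposition}\label{prop:nofactor}
Let $k\ge2$ and $1\le s<d$. For any selector $\widehat\eta$, the ratio $\sup_\eta\E_\eta|\widehat\eta-\eta|/\Rk_k(P_0,P_1)$ is unbounded over MLR pairs.
\end{proposition}

\begin{proof}
Take densities that are constant on each of the intervals $(0,1)$, $(1,2)$, $(2,3)$, with values
\[
P_0\propto(1,1,t^k),\quad P_1\propto(t,t,1),\qquad P_0'\propto(1,t,t),\quad P_1'\propto(t^k,1,1),
\]
and let $t\to0$. Both pairs have the MLR property. Both have minimax risk $O(t^k)$: for the first, select the columns with an entry in $(2,3)$, and for the second, those with no entry in $(0,1)$.

Consider the following event. Column 1 has its first $\lfloor k/2\rfloor$ entries in $(0,1)$ and the others in $(2,3)$, column 2 lies in $(1,2)$, columns $3,\dots,s+1$ lie in $(2,3)$, and all other columns lie in $(0,1)$. On this event the density of the data is at least $ct^{\lceil k/2\rceil}$, with $c=c(d,k)>0$, both for the first pair with $S=\{1,3,\dots,s+1\}$ and for the second with $S=\{2,\dots,s+1\}$. Hence one of the two risks of $\widehat\eta$ is at least $ct^{\lceil k/2\rceil}/2$.
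\end{proof}

\subsection{Conditions of exact recovery}

From now on $d\to\infty$, and $s,k,n,P_0,P_1$ may depend on $d$. We write $L=\log d$ and assume throughout that, for a fixed $\beta<1$,
\begin{equation}\label{eq:A}
1\le s\le d^{\beta},\qquad k\to\infty,\qquad \log k=d^{o(1)}.
\end{equation}
The variable $U_{ij}=F_0(X_{ij})$ is uniform on $(0,1)$ in a null column. In a relevant column it has a positive non-decreasing density $f$. For $0<\lambda<1$ set
\[
D_\lambda(f)=-\log\int_0^1f^\lambda .
\]
Let $p_0,p_1$ be the densities of a null and of a relevant column of length $n$. The separable selector $\mathbf 1\{sp_1\ge(d-s)p_0\}$ of \cite{BNST} has risk $\Psi_n=\int\min((d-s)p_0,sp_1)$. Therefore
\begin{equation}\label{eq:chernoff}
\Rk_n\le\Psi_n\le d^{1-\lambda}s^\lambda e^{-nD_\lambda(f)}.
\end{equation}
The next proposition shows that this bound gives the correct number of replicates to first order, uniformly in the pair.

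\begin{proposition}\label{prop:oracle}
Let $n\to\infty$ and $\Rk_n(P_0,P_1)\to0$, and fix $\gamma\in(0,1/4)$. There is a sequence $B\le L$ with $B-\log s\to\infty$ such that, for all large $d$, some $\lambda\in(0,1)$ satisfies
\begin{equation}\label{eq:lambda}
nD_\lambda(f)\ge(1-2\gamma)T,\qquad \min\{(1-\lambda)L,\lambda B\}\ge\gamma T,\qquad\text{where } T=(1-\lambda)L+\lambda B.
\end{equation}
\end{proposition}

The proof, given in Appendix~\ref{app:A}, is a uniform version of the tilting argument of \cite{SGB}. It does not use monotonicity.

\section{Selection with unknown distributions}\label{sec:unknown}

\subsection{Lower bound on the number of replicates}

The lower bound holds for the probability of wrong recovery, and hence for the Hamming risk. It holds even if $P_0$ is known.

\begin{theorem}\label{th:lower}
There is an absolute constant $c_0>0$ with the following property. Assume \eqref{eq:A}, $\liminf\kappa>0$ and
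\[
k\le(1+c_0\psi(\kappa))\,n.
\]
Then there are finite sets $\mathcal F_d$ of MLR pairs, all with $P_0$ uniform on $(0,1)$, such that $\max_{\mathcal F_d}\Rk_n\to0$ and
\[
\liminf_{d\to\infty}\ \inf_{\tilde\eta}\ \max_{\mathcal F_d}\ \max_{\eta\in\Theta_d(s)}\Pb_\eta(\tilde\eta\ne\eta)>0,
\]
where the infimum is over all selectors based on $k$ replicates.
\end{theorem}

The proof is given in Appendix~\ref{app:B}.

\subsection{Rank selector and sufficient conditions of recovery}\label{sec:selector}

We first describe the idea. We bin the observations at estimated null quantiles, on a grid that is geometric near 0 and 1. The extreme cells are few enough for us to try all scores on them. On the other cells, which cover of order $\log k$ dyadic scales, the counts of a column behave like a Gaussian vector. All relevant columns share the same monotone mean vector, which we estimate by pooling them. Each column is then tested in a direction estimated from other data, as in the refinement step of \cite{GMZZ}.

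Fix $\ve\in(0,1]$. Put $\gamma=\ve/30$ and $R=\lceil100/\gamma^2\rceil$, and fix $\alpha>0$ with $4\alpha<1-\beta$ and $12R\alpha\le\gamma^2$. Let
\[
\Lambda=\log(dk),\qquad b=\lceil\log_2(kd^\alpha)\rceil,\qquad m=\max\{1,\lfloor\log_2(k/\Lambda^8)\rfloor\}.
\]

\emph{Cells.} By dyadic intervals we mean $(2^{-c-1},2^{-c})$, $1\le c<b$, and their reflections about $1/2$. Cut each of them into $R$ equal cells, and add the two end cells of length $2^{-b}$. Number the cells from left to right, and let $w_a$ be the length of cell $a$. The cells contained in $(2^{-m},1-2^{-m})$ form the \emph{center}, which is empty if $m=1$. For functions of the cell index we write $\langle v,v'\rangle=\sum_aw_av_av_a'$ and $\|v\|^2=\langle v,v\rangle$.

\emph{Calibration.} We use $\lceil kd^{-\alpha}\rceil=o(k)$ additional rows. Form $2s+1$ disjoint batches of $\lfloor d/(2s+1)\rfloor$ columns, and let $M$ be the number of additional observations in a batch. For each grid point $u\in(0,1)$, take the $\lceil Mu\rceil$th smallest of these observations in every batch, and then the median over the batches. The medians cut the real line into intervals that correspond to the cells. We write $v(X_{ij})$ for the value of $v$ on the cell into which $X_{ij}$ falls.

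\emph{Tail scores.} In this paragraph only, merge the center into a single cell. For every integer vector $(l_a)$ with $\sum l_a^2\le8L/\gamma$, put
\begin{equation}\label{eq:h}
z_a=\min_{a'\ge a}\frac{l_{a'}}{\sqrt{kw_{a'}}},\qquad h=\frac{(1+z)^2}{\|1+z\|^2}.
\end{equation}
Let $\mathcal H$ be the set of those $h$ for which $z>-1$ and $k\|\sqrt h-1\|^2\le L^2$. These functions are non-decreasing and constant on the center.

\emph{Central directions} (if $m\ge2$). Let $\Hs$ be the space of functions $v$ that vanish outside the center and satisfy $\langle v,1\rangle=0$. Define $Y_j\in\Hs$ by
\[
\langle v,Y_j\rangle=k^{-1/2}\sum_{i=1}^kv(X_{ij}),\qquad v\in\Hs.
\]
Divide the center into \emph{blocks}: each cell of the two outermost central dyadic intervals is a block, and each other central dyadic interval is a block. Their number $N$ is at most $3\log k+2R$. Let $\Hs_0\subset\Hs$ be the subspace of functions that are constant on blocks. Define $Y_j',Y_j''\in\Hs_0$ in the same way as $Y_j$, from two disjoint sets of $k'=\lfloor k/2\rfloor$ rows, with $k'$ and $\Hs_0$ in place of $k$ and $\Hs$. Finally, let $\mathcal G$ be a smallest $\delta$-net within the set of non-decreasing (on the center) unit vectors of $\Hs$, where $\delta=(N/(sL))^{1/3}$.

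\emph{The selector.} Let $x=(1+2\gamma)L$. Set $\widehat\eta_j=1$ if at least one of the following conditions holds. Only the first is used if $m=1$.
\begin{itemize}
\item[(T1)] For some $h\in\mathcal H$, we have $\sum_i\log h(X_{ij})\ge x$.
\item[(T2)] We have $\langle\widehat g,Y_j''\rangle\ge3\sqrt L$, where $\widehat g$ is the unit vector along the longest of the vectors $\sum_{l\in J}Y_l'$, $|J|=s$.
\item[(T3)] For some $h\in\mathcal H$ and some integer $\mu\in[0,L]$, the statistics
\[
\ell_j(g)=\sum_i\log h(X_{ij})+\mu\langle g,Y_j\rangle-\mu^2/2
\]
satisfy $\max_{g\in\mathcal G}\ell_j(g)\ge x+\log|\mathcal G|$ if $s=1$, and $\ell_j(\widehat g_j)\ge x$ if $s\ge2$. Here $(\widehat J_j,\widehat g_j)$ maximizes $\sum_{l\in J}\ell_l(g)$ over $g\in\mathcal G$ and sets $J\not\ni j$ of size $s-1$.
\end{itemize}
Ties are broken by a fixed rule. The selector uses only $d,s,k,\ve,\beta$ and the ranks of the observations.

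\begin{theorem}\label{th:upper}
There is an absolute constant $C_0$ with the following property. Assume \eqref{eq:A} and
\[
k\ge(1+\ve+C_0\psi(\kappa))\,n.
\]
Then $\widehat\eta$ achieves exact recovery for every sequence of MLR pairs such that $\Rk_n(P_0,P_1)\to0$.
\end{theorem}

The proof is given in Appendix~\ref{app:C}. If only $k$ rows are available in total, we run the selector with $k-\lceil kd^{-\alpha}\rceil$ in place of $k$. The theorem then holds with $2\ve$ and $2C_0$ in place of $\ve$ and $C_0$.

\subsection{Consequences for the phase transition}

\begin{corollary}
Assume \eqref{eq:A}.

(i) The condition $\log k=o(s\log d)$ is necessary and sufficient for the following to hold. For every $\ve>0$ there is a selector based on $k$ replicates that achieves exact recovery for all sequences of MLR pairs with $\Rk_{\lfloor k/(1+\ve)\rfloor}\to0$.

(ii) Let $\log k=o(s\log d)$ and $s\to\infty$, fix $\ve>0$, and define
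\[
k^*(P_0,P_1)=\inf_{0<\lambda<1}\frac{(1-\lambda)\log d+\lambda\log s}{D_\lambda(f)}.
\]
One rank selector achieves exact recovery for all sequences of MLR pairs with $k\ge(1+\ve)k^*$. If $k\le(1-\ve)k^*$, exact recovery is impossible even when the pair is known.
\end{corollary}

\begin{proof}
Sufficiency in (i) is Theorem~\ref{th:upper}. Necessity is Theorem~\ref{th:lower}, applied along a subsequence on which $\kappa$ stays away from zero. If $n\ge(1+\ve/2)k^*$, then \eqref{eq:chernoff} gives $\Rk_n\le s^{-\ve/4}\to0$, so the first claim of (ii) follows from Theorem~\ref{th:upper} with a smaller $\ve$. The second follows from Proposition~\ref{prop:oracle}, since $B\ge\log s$.
\end{proof}

For a Gaussian shift of size $a$ with noise level $\sigma$, one finds $k^*=2\sigma^2(\sqrt{\log d}+\sqrt{\log s})^2/a^2$. This is the phase transition of \cite{BNST,BMNT} for the column means. The same rank selector attains the sharp transition for shifts of any positive log-concave density, for the chi-square model, and for contaminations $P_1=(1-t)P_0+tP_1'$ in any of these models.

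Theorems~\ref{th:lower} and \ref{th:upper} determine the order of the excess number of replicates, but not its exact value when $\kappa$ has a positive limit. We also do not treat $s=d^{1-o(1)}$, and we make no claim that the selector runs in polynomial time.

\appendix

\section{Proofs for Section~\ref{sec:known}}\label{app:A}

\noindent\textbf{Proof of Proposition~\ref{prop:oracle}.}
Let $W$ be the distribution with density $\min((d-s)p_0,sp_1)/\Psi_n$. A null column is a mixture having the component $W$ with weight $\Psi_n/(d-s)$. A relevant column has the same component with weight $\Psi_n/s$. Put the uniform prior on $\Theta_d(s)$, and reveal which columns came from $W$, together with the labels of all other columns. The remaining labels are then exchangeable. If both labels occur among them, any selector errs with conditional probability at least $1/2$. Thus $\Rk_n\ge\frac12(1-e^{-\Psi_n})^2$, and so $\Psi_n\to0$. We can therefore choose $B\le L$ with $B-\log s\to\infty$ and
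\begin{equation}\label{eq:min}
\int\min(e^Lp_0,e^Bp_1)\le1 .
\end{equation}

Write $D=D_\lambda(f)$ and let $Q$ have density $e^Df^\lambda$. Its Kullback--Leibler divergences from the uniform distribution and from $f$ are $K_0=D-\lambda D'$ and $K_1=D+(1-\lambda)D'$, where the derivative is in $\lambda$. Put
\[
\omega=\lambda B/T,\qquad y_0=nK_0/L,\qquad y_1=nK_1/B,\qquad\Phi=nD/T.
\]
Then $\omega$ increases with $\lambda$, and direct computation gives
\[
\Phi=(1-\omega)y_0+\omega y_1,\qquad \Phi'=LB(y_1-y_0)/T^2 .
\]
Choose $\lambda$ to maximize $\Phi$ subject to $\omega\in[\gamma,1-\gamma]$. If $y_1>y_0$ then $\omega=1-\gamma$, and if $y_1<y_0$ then $\omega=\gamma$. In all cases $\max(y_0,y_1)\le\Phi/(1-\gamma)$.

Suppose that $\Phi<1-2\gamma$ along a subsequence. Then $y_0,y_1\le1-\gamma$. Let $\xi=\lambda(1-\lambda)\log f$. Since $\E_Qf^{-\lambda}=\E_Qf^{1-\lambda}=e^D$, Jensen's inequality gives $\E_Q\cosh\xi\le e^D$. The function $t\mapsto\cosh\sqrt t$ is convex, so
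\[
(n\E_Q\xi^2)^{1/2}\le\sqrt n\,\operatorname{arccosh}(e^D)\le\sqrt n\,(D+\sqrt{2D})\le T/\sqrt n+\sqrt{2T}=o(T).
\]
Here we used $T\ge B\to\infty$. Let $Z_0,Z_1$ be the log-likelihood ratios of $Q^{\otimes n}$ with respect to $p_0,p_1$. Under $Q^{\otimes n}$, the variables $Z_0/L$ and $Z_1/B$ have means $y_0$ and $y_1$. Their standard deviations are at most $(n\E_Q\xi^2)^{1/2}/(\gamma T)=o(1)$. The integral in \eqref{eq:min} therefore equals
\[
\E_{Q^{\otimes n}}\min(e^{L-Z_0},e^{B-Z_1})\ge(1-o(1))e^{\gamma B/2}\to\infty,
\]
a contradiction. \qed

\section{Proof of the lower bound}\label{app:B}

In this appendix, norms and inner products are those of $L^2(0,1)$. Draw $f$ from a prior on a finite set of positive non-decreasing densities, and let $U_1,U_2,\dots$ be i.i.d.\ with density $f$. Put $\widehat f_i=\E[f\mid U_1,\dots,U_i]$ and $\Delta_i=\E\int\widehat f_i\log\widehat f_i$.

\begin{lemma}\label{lem:fano}
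The maximal probability of wrong recovery of any selector is at least $1-(k\Delta_{sk}+\log2)/\log(d-s+1)$. Moreover, if $f'$ is an independent copy of $f$, then
\[
sk\Delta_{sk}\le\log\E\exp\big(2sk\langle f-1,f'-1\rangle\big).
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, $\Delta_i$ is non-negative and non-decreasing. Consider the supports $\{1,\dots,s-1,j\}$, $s\le j\le d$. Compare each of the resulting mixture laws with the law in which the first $s-1$ columns are unchanged and all others are uniform. By the chain rule, the Kullback--Leibler divergence is $\sum_{i=(s-1)k}^{sk-1}\Delta_i\le k\Delta_{sk}$. Fano's inequality gives the first claim.

Next, $sk\Delta_{sk}\le\sum_{i<2sk}\Delta_i$, which is the divergence of the law of $(U_1,\dots,U_{2sk})$ from the uniform law. It is at most the logarithm of the integral of the squared density, that is, $\log\E(1+\langle f-1,f'-1\rangle)^{2sk}$.
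\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:lower}.}
Since $\liminf\kappa>0$, we have $sL=O(\log k)$, and so $s=d^{o(1)}$. All densities below satisfy $\sup|f-1|=o(1)$ uniformly. Hence $D_\lambda(f)\sim\lambda(1-\lambda)\|f-1\|^2/2$ for fixed $\lambda$, and $\Delta_{sk}\sim\E\|\widehat f_{sk}-1\|^2/2$. By \eqref{eq:chernoff} with a fixed $\lambda$ close to 1, and by Lemma~\ref{lem:fano}, it suffices to find priors such that
\begin{equation}\label{eq:goal}
\liminf\ \min_f\frac{n\|f-1\|^2}{2L}>1>\limsup\frac{k\Delta_{sk}}L .
\end{equation}
In this proof let $m=\lfloor\frac12\log_2k\rfloor$, so that $m\ge\kappa sL/2$ for large $d$. Let $\kappa_0\ge1$ be an absolute constant, chosen below.

\emph{The case $\kappa\ge\kappa_0$.} We use a block prior over the scales. The functions $\chi_c=2^{c/2}(2^{-c}-\mathbf 1_{(0,2^{-c})})$, $1\le c\le m$, are non-decreasing and have mean zero. They satisfy
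\[
\|\chi_c\|^2\ge1/2,\qquad 0\le\langle\chi_c,\chi_{c'}\rangle\le2^{-|c-c'|/2}.
\]
For an integer $l\ge1$ put $r=\lfloor m/(2l)\rfloor$. Draw $c_1,\dots,c_r$ independently, with $c_i$ uniform on $\{2(i-1)l+1,\dots,(2i-1)l\}$, and set
\[
f=1+(2sk)^{-1/2}\sum_{i=1}^r\chi_{c_i}.
\]
Then $\sup|f-1|=O(k^{-1/4})$ and $k\|f-1\|^2\ge r/(4s)$.

In the sum $\sum_{i,i'}\langle\chi_{c_i},\chi_{c'_{i'}}\rangle$, the terms with $i\ne i'$ total at most $2r\sum_{t\ge1}2^{-lt/2}\le Cr/l$. The diagonal terms are independent, and each has exponential moment at most $1+C/l$. Lemma~\ref{lem:fano} gives $sk\Delta_{sk}\le C'm/l^2$, with absolute constants $C,C'$. For $l=\lceil(2C'm/(sL))^{1/2}\rceil$ we obtain
\[
k\Delta_{sk}\le L/2,\qquad k\|f-1\|^2\ge c_*\sqrt\kappa\,L,
\]
where $c_*\in(0,1)$ is absolute. Take $\kappa_0=64/c_*^2$ and $c_0\le c_*/8$. Then $k/n\le c_*\sqrt\kappa/4$, so $n\|f-1\|^2\ge4L$, and \eqref{eq:goal} holds.

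\emph{The case $\kappa<\kappa_0$.} We use a hypercube of monotone densities on a geometric partition, cf.\ \cite{Bir}. Let $g_0$ be continuous, constant on $[0,2^{-m}]$ and linear on each $I_c=[2^{-c},2^{-c+1}]$, $1\le c\le m$, with $g_0(2^{-c})=-2^{c/2}$ for $0\le c\le m$. Put $g=g_0-\int g_0$. Since $\int_{I_c}g_0^2\in[1/2,1]$ and $|\int g_0|\le4$, we have $m/3\le\|g\|^2\le2m$ for large $d$.

Let $r=\lceil\kappa^{-1/3}\rceil$, and cut each $I_c$ into $r$ equal pieces. On each piece, rescaled to $t\in[0,1]$, place the bump
\[
\zeta=\frac{2^{c/2}}{70r}(\cos2\pi t-\cos4\pi t).
\]
These $mr$ bumps are continuous. They are orthogonal to each other, to 1 and to $g$, and $\|\zeta\|^2=1/(4900r^3)$. Their slopes are at most $(6\pi/70)2^{3c/2}$ in absolute value, which is less than the slope $(1-2^{-1/2})2^{3c/2}$ of $g$ on $I_c$. With independent uniform signs $\omega_i$, define
\[
f=1+\tau\Big(g+\sum_{i=1}^{mr}\omega_i\zeta_i\Big),\qquad\varrho=\frac{mr\|\zeta\|^2}{\|g\|^2},\qquad k\tau^2\|g\|^2\Big(1+\frac{2\varrho}3\Big)=2L.
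\]
Every such $f$ is non-decreasing, and $\sup|f-1|=O(k^{-1/4})$ because $L/m$ is bounded. Also $1/(9800r^2)\le\varrho\le1/2$, so $\varrho$ stays away from zero.

Let $\widehat\omega_i$ be the posterior mean of $\omega_i$ given $sk$ observations. Revealing the other signs can only increase $\E\widehat\omega_i^2$. Given these signs, let $f_\pm$ be the two possible densities and $p_\pm$ their $sk$-fold products. The second moment of the posterior mean is then
\[
\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le sk\|\sqrt{f_+}-\sqrt{f_-}\|^2\le2sk\tau^2\|\zeta\|^2\le\frac{24}{4900\,\kappa r^3}\le\frac12 .
\]
By orthogonality,
\[
\frac{k\Delta_{sk}}L\le(1+o(1))\frac{1+\varrho/2}{1+2\varrho/3},\qquad\frac{k\|f-1\|^2}{2L}=\frac{1+\varrho}{1+2\varrho/3}\ge1+\frac\varrho4 .
\]
If $c_0$ is a small enough absolute constant, then $c_0\psi(\kappa)\le\varrho/8$ for all $\kappa<\kappa_0$. This proves \eqref{eq:goal}. \qed

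\section{Proof of the upper bound}\label{app:C}

All statements are for large $d$. The letters $C,C_1$ denote absolute constants that do not depend on $C_0$, whereas $O(\cdot)$ and $o(\cdot)$ may depend on $\ve,\beta,C_0$. Note that $L\le\Lambda=d^{o(1)}$.

Put $\rho=1+\ve+C_0\psi(\kappa)=O(\sqrt{\log k})$. Since $\Rk_n$ is non-increasing in $n$, we may take $n=\lfloor k/\rho\rfloor\to\infty$. Let $B,\lambda,T$ be given by Proposition~\ref{prop:oracle}, and write $D=D_\lambda$ and $q=(1-\lambda)/\lambda$. From \eqref{eq:lambda} and $B\le T\le L$ we get
\begin{equation}\label{eq:start}
kD(f)\ge(1-2\gamma)\rho T,\qquad\lambda\ge\gamma,\qquad q\le1/\gamma,\qquad1/q\le L/(\gamma B)=o(L).
\end{equation}

\subsection{Calibration and false positives}

At least $s+1$ batches contain only null columns. In such a batch, by Bernstein's inequality, the image under $F_0$ of the $\lceil Mu\rceil$th order statistic is within $\Lambda\sqrt{\min(u,1-u)/M}$ of $u$, except with probability $2e^{-\Lambda^2/5}$. Here we used $M\ge kd^{1-\beta-\alpha}/6$, which gives $M2^{-b}\ge\Lambda^2$. With probability at least $1-d^{-2}$ this holds for all such batches and all grid points, and hence for the medians.

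Let $\pi_a$ be the $P_0$-probability of the $a$th estimated cell. There are $O(\Lambda)$ cells, the endpoints of cell $a$ satisfy $\min(u,1-u)\le2Rw_a$, and $kw_a\ge d^{-\alpha}/(2R)$. On the above event we therefore have
\begin{equation}\label{eq:cal}
k\sum_a\frac{(\pi_a-w_a)^2}{w_a}\le d^{-2\alpha},\qquad\max_a\Big|\frac{\pi_a}{w_a}-1\Big|=O(d^{-\alpha/2}).
\end{equation}
The complementary event contributes at most $1/d$ to the risk. From now on we condition on calibration rows satisfying \eqref{eq:cal}. All bounds are uniform over them. We work on the scale $U=F_0(X)$, where the cells are intervals of lengths $\pi_a$ and functions of the cell index are step functions. Integrals and $\|\cdot\|_2$ refer to Lebesgue measure on this scale. For step functions, $\|v\|_2\sim\|v\|$.

Since $h-1=(\sqrt h-1)^2+2(\sqrt h-1)$ and $\sum w_ah_a=1$, it follows from \eqref{eq:cal} that
\begin{equation}\label{eq:norm}
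\int h=1+o(1/k),\qquad h\in\mathcal H.
\end{equation}
If $m\ge2$, the central cells have $kw_a\ge\Lambda^8/R$ and total weight at least $1/2$. Consequently
\begin{equation}\label{eq:sup}
\max|v|=O(\sqrt k\Lambda^{-4})\|v\|\ \ (v\in\Hs),\qquad h=1+O(\Lambda^{-3})\text{ on the center}\ \ (h\in\mathcal H).
\end{equation}

\begin{lemma}\label{lem:mgf}
Let $m\ge2$, and let $\phi$ be a positive step function equal to $t_0+t_1\theta$ on the center. Assume that $t_0,t_1=1+O(\Lambda^{-3})$, $\theta\in\Hs$, $\max|\theta|=O(\Lambda^{-3})$ and $\sqrt k\|\theta\|\le L$. Then, uniformly over $v\in\Hs$ with $\|v\|\le L$,
\[
k\log\int\phi\,e^{v/\sqrt k}\le k\Big(\int\phi-1\Big)+\sqrt k\langle v,\theta\rangle+\frac{\|v\|^2}2+o(1).
\]
\end{lemma}

\begin{proof}
Use $\log y\le y-1$ and expand the exponential. Since $\sum w_av_a=0$, \eqref{eq:cal} gives $\sqrt k\int v=O(Ld^{-\alpha})$. The linear term is therefore $\sqrt k\langle v,\theta\rangle+O(L^2\Lambda^{-3})$. By \eqref{eq:sup}, the remaining terms sum to $(1+O(\Lambda^{-3}))\|v\|^2/2$.
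\end{proof}

By Lemma~\ref{lem:mgf} with $\phi=h$, and by \eqref{eq:norm}, a null column satisfies
\begin{equation}\label{eq:null}
\E e^{\ell_j(g)}\le2\qquad\text{for all }h,\mu,g.
\end{equation}
The direction $\widehat g_j$ is independent of column $j$. Hence, for each fixed $h$ and $\mu$, the conditions in (T1) and (T3) have probability at most $2e^{-x}$ each.

After the center is merged, the number $K$ of cells satisfies $K\le2R(b-m)+3\le3R\alpha L\le\gamma^2L/4$. With $t=\gamma^2/16$,
\[
|\mathcal H|\le e^{8tL/\gamma}\Big(\sum_{l\in\mathbb Z}e^{-tl^2}\Big)^K\le d^{\gamma/2}(1+8/\gamma)^K\le d^\gamma .
\]
In (T2), given $\widehat g$, the statistic of a null column has mean $o(1)$, variance $1+o(1)$ and independent summands of size $O(\Lambda^{-4})$. By Bernstein's inequality, (T2) has probability at most $d^{-4}$. The expected number of selected null columns is thus at most $2(L+2)d^{1+\gamma}e^{-x}+d^{-3}\to0$.

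It remains to show that each relevant column is missed with probability $o(1/s)$. Recall that $e^{-B}=o(1/s)$.

\subsection{Approximation lemmas}

For a positive function $h$ define
\[
D(h,f)=-(1-\lambda)\log\int h-\lambda\log\int fh^{-q}.
\]
This quantity does not change when $h$ is multiplied by a constant, and $D(h,f)\le D(f)$ by H\"older's inequality. We also use $\varphi(y)=1-\lambda+\lambda y-y^\lambda$. Since $\varphi''(y)=\lambda(1-\lambda)y^{\lambda-2}$, we have
\begin{equation}\label{eq:phi}
\int\varphi(f)=1-e^{-D(f)},\qquad\varphi(y)\ge\tfrac18\lambda(1-\lambda)\min\{(y-1)^2,1\}.
\end{equation}

\begin{lemma}\label{lem:bracket}
Let $f$ be any positive density and $p=f^\lambda/\int f^\lambda$. Then $\|\sqrt p-1\|_2^2\le D(f)/(1-\lambda)$. For every $h\ge p$,
\[
D(h,f)\ge D(f)-2q\|\sqrt h-\sqrt p\|_2^2 .
\]
\end{lemma}

\begin{proof}
In the notation of Appendix~\ref{app:A}, $\|\sqrt p-1\|_2^2\le K_0$ and $(1-\lambda)K_0+\lambda K_1=D(f)$. This gives the first claim. Now write $h=p(1+y)^2$ with $y\ge0$. Then
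\begin{align*}
D(f)-D(h,f)&=(1-\lambda)\log\E_Q(1+y)^2+\lambda\log\E_Q(1+y)^{-2q}\\
&\le(1-\lambda)\E_Q(2y+y^2)+\lambda\E_Q\big(-2qy+q(2q+1)y^2\big)=2q\E_Qy^2.\qedhere
\end{align*}
\end{proof}

Let $\tilde f$ be obtained by averaging $f$ over each cell, and $\bar f$ by further averaging over the center. Both are non-decreasing. The distribution of the selector is unchanged if $f$ is replaced by $\tilde f$.

\begin{lemma}\label{lem:bin}
We have $kD(\tilde f)\ge(1-3\gamma)\rho T$.
\end{lemma}

\begin{proof}
By concavity, replacing $f$ by $(1-t)f+t$ cannot increase $D(\tilde f)$. We may therefore assume that $D:=D(f)=(1-2\gamma)\rho T/k$. Then $1/k\le D=o(T)$.

Let $f_1$ be obtained by averaging $f$ over the two end cells only. An end cell has length $\pi\le2d^{-\alpha}/k$. If its $f$-mass is $y$, averaging increases $\int f^\lambda$ by at most $y^\lambda\pi^{1-\lambda}$. For $y\le d^{\alpha/2}\pi$ this is at most $2d^{-\alpha/2}/k$. Otherwise it is at most $yd^{-\alpha(1-\lambda)/2}\le ye^{-\alpha\gamma T/2}$. In the latter case, integrating $\varphi(f)$ over the cell gives $D\ge\lambda y-y^\lambda\pi^{1-\lambda}\ge\gamma y/2$. In both cases the increase is $o(De^{-D})$. Hence $D(f_1)\ge(1-o(1))D$.

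Let $p=f_1^\lambda/\int f_1^\lambda$ and $z=\sqrt p-1$, and let $h$ be the step function equal on each cell to the supremum of $p$. For a dyadic interval $I$, let $I^-$ and $I^+$ be the adjacent dyadic intervals or end cells. Their lengths are at least $|I|/3$. Since $z$ is non-decreasing and constant on the end cells,
\[
\|\sqrt h-\sqrt p\|_2^2\le\frac2R\sum_I|I|\,(\operatorname{osc}_Iz)^2\le\frac{12}R\sum_I\Big(\int_{I^+}z_+^2+\int_{I^-}z_-^2\Big)\le\frac{12}R\|z\|_2^2 .
\]
Lemma~\ref{lem:bracket} now gives $D(\tilde f)\ge D(h,\tilde f)=D(h,f_1)\ge(1-24/(R\gamma))D(f_1)$, and $24/(R\gamma)\le\gamma/4$.
\end{proof}

\begin{lemma}\label{lem:tail}
There is $h\in\mathcal H$ with $kD(h,\bar f)\ge\min\{kD(\bar f),2T\}-\gamma T$.
\end{lemma}

\begin{proof}
Choose $f_*=(1-t)\bar f+t$ with $kD(f_*)=\min\{kD(\bar f),2T\}$. For non-decreasing $h$, Chebyshev's integral inequality gives $\int\bar fh^{-q}\le\int h^{-q}$, and so $D(h,\bar f)\ge D(h,f_*)$.

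Let $p=f_*^\lambda/\int f_*^\lambda$ and $z^*=\sqrt p-1$. By Lemma~\ref{lem:bracket} and \eqref{eq:lambda}, $k\|z^*\|^2\le3L/\gamma$. Take $l_a=\lceil z_a^*\sqrt{kw_a}\rceil$ in \eqref{eq:h}. As $z^*$ is non-decreasing, $z_a^*\le z_a\le z_a^*+(kw_a)^{-1/2}$. Both $\sum l_a^2$ and $k\|z\|^2$ are at most $8L/\gamma$, and $\|\sqrt h-1\|\le2\|z\|$. Thus $h\in\mathcal H$. Lemma~\ref{lem:bracket}, applied to $(1+z)^2\ge p$, gives $kD(f_*)-kD(h,f_*)\le4qK\le q\gamma^2L\le\gamma T$.
\end{proof}

The next lemma uses dyadic localization of monotone vectors, as in \cite{CGS}. Let $\Pi$ be the orthogonal projection of $\Hs$ onto $\Hs_0$, that is, averaging over blocks.

\begin{lemma}\label{lem:net}
If $v\in\Hs$ is non-decreasing on the center, then $\|v\|^2\le3\|\Pi v\|^2$. Moreover, $\log|\mathcal G|\le CN/\delta$.
\end{lemma}

\begin{proof}
Let $w(I)$ be the weight of block $I$. If $I$ is a whole dyadic interval, then $\max_Iv\le\min_{I^+}\Pi v$, $\min_Iv\ge\max_{I^-}\Pi v$ and $w(I)\le2w(I^\pm)$. The other blocks are single cells. Hence
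\[
\|v\|^2\le\sum_Iw(I)\max_Iv^2\le3\|\Pi v\|^2\le3\|v\|^2.
\]
For a unit vector, the integers $n_I=\lceil Nw(I)\max_Iv^2\rceil$ have sum at most $4N$, so there are at most $2^{5N}$ possible sequences $(n_I)$. Given the sequence, $v$ is monotone on $I$ and bounded there by $(n_I/(Nw(I)))^{1/2}$.

By \cite[Theorem 2.7.5]{VW}, for any probability measure, the monotone functions with values in $[-1,1]$ can be covered by $e^{C/t}$ balls of radius $t$ in $L^2$. Taking $t=\delta/4$ on every block gives a cover by $e^{CN/\delta}$ balls of radius $\delta/2$ when $\delta\le2$. For $\delta>2$ a single point is a net.
\end{proof}

\subsection{Missed variables}

Fix $j\in S$, and let $h$ be given by Lemma~\ref{lem:tail}.

\medskip
\noindent\textbf{Case 1: $kD(\bar f)\ge(1+\ve/2)T$.}
By Lemma~\ref{lem:bin}, this is always the case if $m=1$. We have $kD(h,\bar f)\ge(1+2\gamma)T\ge(1-\lambda)x+\lambda B$. By Markov's inequality and \eqref{eq:norm}, the probability that (T1) fails is at most
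\[
e^{qx}\Big(\int\bar fh^{-q}\Big)^k=\exp\big(qx-kD(h,\bar f)/\lambda+o(1)\big)\le2e^{-B}.
\]

In the remaining cases $m\ge2$ and $kD(\bar f)<(1+\ve/2)T\le2T$. On each side of the center there is an interval of length at least $\Lambda^8/(2k)$ on which $\bar f=\tilde f$. Monotonicity, \eqref{eq:phi} and the bound $T/(\lambda(1-\lambda))\le L/\gamma^2$ then show that $\tilde f=1+O(\Lambda^{-3})$ on the center.

Write $\tilde f=t_0+\theta$ on the center, with $\theta\in\Hs$ non-decreasing there, and put $\sigma=\sqrt k\|\theta\|$. Taylor's formula gives
\[
k\int\varphi(\tilde f)=k\int\varphi(\bar f)+(1+o(1))\lambda(1-\lambda)\sigma^2/2 .
\]
Since $k\ge\Lambda^8$, we have $\rho T/k\to0$. Lemma~\ref{lem:bin} and \eqref{eq:phi} therefore imply
\begin{equation}\label{eq:split}
kD(\bar f)+\lambda(1-\lambda)\sigma^2/2\ge(1-4\gamma)\rho T.
\end{equation}
In particular, $\sigma>0$.

\medskip
\noindent\textbf{Case 2: $\sigma^2\ge C_1(1+\sqrt\kappa)L$,} where $C_1$ is a large absolute constant.
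For a unit vector $v\in\Hs$ and any column $l$, \eqref{eq:cal} gives
\begin{equation}\label{eq:mom}
\sqrt k\,\E v(X_{il})=\eta_l\sqrt k\langle v,\theta\rangle+O(d^{-\alpha/2}\sigma),\qquad\operatorname{Var}v(X_{il})=1+O(\Lambda^{-3}).
\end{equation}
Write $\sqrt{k'}\,\Pi\theta=\tau e$ with $\|e\|=1$ and $\tau>0$. By Lemma~\ref{lem:net}, $\tau^2\ge\sigma^2/7$. For $|J|=s$ put $a_J=|J\cap S|/s$. Then
\[
W_J:=s^{-1/2}\sum_{l\in J}Y_l'=a_J\sqrt s\,\tau e+\xi_J+r_J,\qquad\|r_J\|=O(d^{-\alpha/2}\sqrt s\,\tau),
\]
where $\xi_J=W_J-\E W_J$. By \eqref{eq:sup}, $\xi_J$ is a sum of independent centered vectors of norm at most $b_0=O(\Lambda^{-4}/\sqrt s)$. By \eqref{eq:mom}, its covariance is $I+O(\Lambda^{-3})$. Thus $\E\|\xi_J\|^2=N'+o(1)$, where $N'=\dim\Hs_0$. Note that $N'=O(\Lambda)$ and $N'\le3(1+\kappa)sL$.

Talagrand's inequality, in the two-sided form of \cite[Theorems 1.1 and 1.2]{KR}, states that for such a sum and all $t>0$,
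\[
\Pb\Big(\big|\|\xi_J\|-\E\|\xi_J\|\big|\ge C\sqrt{(1+b_0\E\|\xi_J\|)t}+Cb_0t\Big)\le2e^{-t}.
\]
In particular $\operatorname{Var}\|\xi_J\|\le C$, so $|\E\|\xi_J\|-\sqrt{N'}|\le C$. Take $t=3sL$, apply Bernstein's inequality to $\langle\xi_J,e\rangle$, and use a union bound. With probability at least $1-4d^{-2s}$, all $J$ satisfy
\[
\big|\|\xi_J\|^2-N'\big|\le Cs(1+\sqrt\kappa)L,\qquad|\langle\xi_J,e\rangle|\le C\sqrt{sL}.
\]
The contribution of $r_J$ to $\|W_J\|^2$ is then $o(s\tau^2)$. For $C_1$ large, it follows that
\[
\big|\|W_J\|^2-N'-a_J^2s\tau^2\big|\le s\tau^2/8,\qquad\langle W_J,e\rangle\ge(a_J-1/8)\sqrt s\,\tau .
\]
Comparing with $J=S$ shows that the longest $W_J$ has $a_J^2\ge3/4$. Hence $\langle\widehat g,e\rangle>0$ and
\[
\langle\widehat g,e\rangle^2\ge\frac{s\tau^2}{4(N'+2s\tau^2)}\ge\min\Big\{\frac{\tau^2}{24(1+\kappa)L},\frac1{16}\Big\}.
\]
In particular $\langle\widehat g,e\rangle\ge d^{-o(1)}$, and $\tau\langle\widehat g,e\rangle\ge10\sqrt L$ for $C_1$ large. By \eqref{eq:mom}, the conditional mean of $\langle\widehat g,Y_j''\rangle$ is at least $9\sqrt L$. By Bernstein's inequality, (T2) fails with probability at most $4d^{-2s}+d^{-4}=o(1/s)$.

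\medskip
\noindent\textbf{Case 3: $\sigma^2<C_1(1+\sqrt\kappa)L$.}
The left-hand side of \eqref{eq:split} is now at most $(2+C_1(1+\sqrt\kappa))T$. If $C_0$ is large, this forces $\kappa\le1$. So $\psi(\kappa)=\kappa^{2/3}$ and $\sigma^2\le2C_1L$. Consider (T3) with our $h$ and $\mu=\lfloor\lambda\sigma\rfloor$. Put
\[
e=\theta/\|\theta\|,\qquad y=(1-6\gamma)\rho L,\qquad\Gamma=y-x\ge(\ve+C_0\kappa^{2/3})L/2 .
\]

Apply Lemma~\ref{lem:mgf} with $\phi=\tilde fh^{-q}$ and $v=-q\mu g$. By Lemma~\ref{lem:tail}, \eqref{eq:norm} and $L^2/k\to0$, we have $k(\int\phi-1)\le-(kD(\bar f)-\gamma T)/\lambda+o(1)$. For a relevant column $l$ and $g\in\mathcal G$, this gives
\[
\log\E e^{-q\ell_l(g)}\le-\frac{kD(\bar f)-\gamma T}\lambda-q\Big(\mu\sigma-\frac{\mu^2}{2\lambda}-\frac{\mu\sigma}2\|g-e\|^2\Big)+o(1).
\]
Here $\mu\sigma-\mu^2/(2\lambda)\ge\lambda\sigma^2/2-1/(2\gamma)$. Using \eqref{eq:split}, $T/\lambda=qL+B$ and $(1-5\gamma)\rho\ge1$, we conclude that
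\begin{equation}\label{eq:power}
\E\exp\Big\{-q\Big(\ell_l(g)-y+\frac{\mu\sigma}2\|g-e\|^2\Big)\Big\}\le2e^{-B}.
\end{equation}

Choose $g^*\in\mathcal G$ with $\|g^*-e\|\le\delta$, and set
\[
\Xi=\sigma^2\delta^2+\frac{\log|\mathcal G|}s+\sqrt L+\frac1q .
\]
We have $\delta^3=N/(sL)\le3\kappa+o(1)$. By Lemma~\ref{lem:net} and \eqref{eq:start}, $\Xi\le C\kappa^{2/3}L+o(L)$. Hence $\Xi\le\Gamma/100$ if $C_0$ is large.

If $s=1$, then \eqref{eq:power} shows that, except with probability $2e^{-B}$, we have $\ell_j(g^*)\ge y-\Xi\ge x+\log|\mathcal G|$. So (T3) holds.

Let $s\ge2$ and $S'=S\setminus\{j\}$. We claim that, with probability $1-o(1/s)$, the following inequalities hold for all $g\in\mathcal G$, all $I\subset S'$ and all sets $I_0$ of null columns:
\begin{align}
\sum_{l\in I}\ell_l(g^*)&\ge|I|(y-\Xi)-s\Xi,\label{eq:E1}\\
\sum_{l\in I_0}\ell_l(g)&\le|I_0|\,x+s\Xi,\label{eq:E2}\\
\frac\sigma4\sum_{l\in I}\langle g-g^*,Y_l\rangle&\le-|I|\frac{\sigma^2}{16}\|g-e\|^2+2s\Xi.\label{eq:E3}
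\end{align}
Each follows from Markov's inequality and a union bound. By \eqref{eq:power} and $q\Xi\ge1$, the first fails with probability at most $e^{-qs\Xi}((1+2e^{-B})^s-1)=o(e^{-s})$. By \eqref{eq:null}, the second fails with probability at most $|\mathcal G|e^{-s\Xi}(1+2e^{-x})^d\le2e^{-s\sqrt L}$. For the third, Lemma~\ref{lem:mgf} with $\phi=\tilde f$ gives
\begin{align*}
\log\E e^{\sigma\langle g-g^*,Y_l\rangle/4}&\le-\frac{\sigma^2}8\big(\|g-e\|^2-\delta^2\big)+\frac{\sigma^2}{32}\|g-g^*\|^2+o(1)\\
&\le-\frac{\sigma^2}{16}\|g-e\|^2+\Xi .
\end{align*}
So \eqref{eq:E3} fails with probability at most $2^s|\mathcal G|e^{-s\Xi}\le2^se^{-s\sqrt L}$. This proves the claim.

Let $r=|\widehat J_j\setminus S'|=|S'\setminus\widehat J_j|$. By definition, $\sum_{l\in\widehat J_j}\ell_l(\widehat g_j)\ge\sum_{l\in S'}\ell_l(g^*)$. Apply \eqref{eq:E1} to $S'\setminus\widehat J_j$, \eqref{eq:E2} to $\widehat J_j\setminus S'$, and \eqref{eq:E3} to $\widehat J_j\cap S'$. Since $\mu\le\sigma$, we obtain
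\[
r\Gamma+(s-1-r)\frac{\mu\sigma}4\|\widehat g_j-e\|^2\le11s\Xi\le\frac{(s-1)\Gamma}4 .
\]
Thus $r\le(s-1)/4$, and then $\mu\sigma\|\widehat g_j-e\|^2/2\le\Gamma=y-x$. Column $j$ is independent of $\widehat g_j$ and of the event \eqref{eq:E1}--\eqref{eq:E3}. By \eqref{eq:power}, on this event $\ell_j(\widehat g_j)<x$ has conditional probability at most $2e^{-B}$.

In all three cases a relevant column is missed with probability $o(1/s)$. This completes the proof of Theorem~\ref{th:upper}. \qed

\end{document}
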